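\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\BoN{\mathrm{Best}_N}
\newcommand\TV{\mathrm{TV}}
\newcommand\polylog{\mathrm{polylog}}
\newcommand\eps{\varepsilon}

\title{Best-of-$N$ Meets Ranking Oracles:\\ The Price of Staying on the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model is often steered by drawing $N$ Gaussian latents and keeping the one that a judge ranks first. We ask how many adaptive rankings are needed to reproduce the \emph{distribution} of this winner. For every objective on $\R^d$ with convex sublevel sets and no plateaus, we show that $\sqrt d\,\polylog(Nd)$ comparisons suffice. No smoothness, Lipschitz constant or conditioning is assumed, and general-purpose samplers have cost at least quadratic in $d$. We then show that a power of $d$ is unavoidable: already for quasi-polynomial $N$, every algorithm must evaluate $d^{\Omega(1)}$ points, even if it sees exact values. Both results come from one trade-off. If the squared norm of the latent may deviate from its typical value by a fraction $\eta$, then matching the quality of best-of-$N$ costs at most $\eta^{-1}$ times logarithmic factors, and in the worst case at least $\eta^{-1/150}$.
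\end{abstract}

\section{Introduction}

Users of a diffusion model commonly try many random seeds and keep the best image. Tang, Rybin and Chang \cite{trc} proposed to spend this human effort adaptively, by optimizing the Gaussian latent with ranking feedback. Their method, ZO-RankSGD, approaches a stationary point at the rate $O(\sqrt{d/T})$ after $T$ rankings. This guarantee leaves the motivating comparison open. It is uninformative for $T\ll d$, which is the regime of their image experiments. It also does not keep the latent in the region on which the generator was trained, whereas trying $N$ seeds does. We study what it costs to obtain both the quality and the typicality of best-of-$N$.

\textbf{Problem formulation. }
An objective $f:\R^d\to\R$ is accessed through the $(m,k)$-ranking oracle of \cite{trc}, which takes $m\ge2$ points and lists the $k\ge 1$ with the smallest values in order. Ties are broken arbitrarily. By repeating points, any such oracle can compare two points. The prior is $\gamma=\mathcal N(0,I_d)$.

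\begin{definition}
For a law $\pi$, let $\BoN(\pi)$ be the law of the minimizer of $f$ among $N$ independent draws from $\pi$. The \emph{quantile} of $x$ is $U_f(x)=\gamma\{f\le f(x)\}$. The \emph{$\eta$-shell} is $\mathcal S_\eta=\{x:|\,\|x\|^2/d-1|\le\eta\}$.
\end{definition}

Our goal is to sample from $\BoN(\gamma)$, up to a small total variation (TV) error, with far fewer than $N$ queries.

\textbf{Applications. }
The density of $\BoN(\gamma)$ relative to $\gamma$ is at most $N$. A defect that the generator shows with probability well below $1/N$ therefore stays rare, whether or not the judge can see it. Such bounds make best-of-$N$ a standard target in alignment \cite{beirami}. Direct optimization of the latent can leave the typical set and degrade the output \cite{dno}. Adaptive seed search and best-of-$N$ are compared empirically in \cite{ma}.

\subsection{Related works}

\textbf{Optimization with comparisons. }
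Rates for rank-based and comparison-based methods appear in \cite{trc,ye,sx,rm}. They grow at least linearly in $d$ and do not control the law of the output. Random embeddings \cite{rembo} avoid this dependence when $f$ has low intrinsic dimension, which we do not assume. The nearly quadratic lower bounds of \cite{kerger,zzql,vempala} concern approximating the optimum. They do not track the Gaussian measure of the target set.

\textbf{Sampling with few queries. }
Sampling a Gaussian restricted to a well-rounded convex set takes $\tilde O(d^3)$ membership queries \cite{cv}, and about $d^2$ from a warm start \cite{cv,kvz}. Dimension-free bounds are known for Lipschitz tilts of a Gaussian \cite{gll,tilt}, and a $d^{o(1)}$ bound is known for well-conditioned potentials with gradient access \cite{oai}. A sublevel set seen through rankings has neither kind of regularity.

\textbf{Techniques. }
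Our walk is a variant of the proximal sampler \cite{lst}, and its outer loop is subset simulation \cite{ab}. Lemma \ref{lem:slice} adapts the idea of Klartag and Regev \cite{kr} that hypercontractivity makes random subspaces good samplers. The hard instance starts from Nazarov's random polytope \cite{nazarov}, in the Poisson form of Brown and Resnick \cite{br}, nested as in Ruelle's cascades \cite{ruelle}.

\textbf{Contributions in this work. }
\begin{enumerate}
\item[(1)] \textbf{Best-of-$N$ with sublinearly many comparisons.} We sample from $\BoN(\gamma)$ with $\sqrt d\,\polylog(Nd)$ comparisons under a purely ordinal convexity assumption. For quasi-polynomial $N$, this is asymptotically fewer than it takes to learn one gradient direction.
\item[(2)] \textbf{A polynomial price for staying on the prior.} No algorithm achieves $d^{o(1)}\polylog N$. The obstruction holds even if the output only needs a good quantile and a typical norm.
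\end{enumerate}

\textbf{Notations. }
The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $B^n$ for the unit ball of $\R^n$, $P_V$ for the orthogonal projection onto $V$, and $\pi|_K$ for $\pi$ conditioned on $K$. A law is \emph{$M$-warm} for $\nu$ if it is at most $M\nu$.

\textbf{Paper organization. }
Section \ref{sec:walk} builds a random walk from comparisons. Section \ref{sec:algo} gives the algorithm and its guarantee, and Section \ref{sec:lower} gives the lower bound. Section \ref{sec:end} concludes. All proofs are in the appendix.

\section{Moving inside a sublevel set by comparisons}\label{sec:walk}

\begin{assumption}\label{asp}
The function $f$ is Borel, each set $\{f\le u\}$ is convex, and each set $\{f=u\}$ has Lebesgue measure zero.
\end{assumption}

This assumption depends only on the order that $f$ induces. It allows discontinuities and arbitrarily thin sublevel sets.

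\subsection{A slightly cooled prior}
Fix $\eta\in(0,1/2]$ and an integer $n$. Draw independently $y\sim\mathcal N(0,(1-\eta)I_d)$, a $d\times n$ matrix $Z$ with i.i.d.\ $\mathcal N(0,\eta)$ entries, and $b$ uniform in $B^n$. Let $\pi=\pi_{\eta,n}$ be the law of
\[x=y+Zb.\]
It is a mixture of the laws $\mathcal N(0,\tau I_d)$ with $\tau\in[1-\eta,1]$.

\begin{lemma}\label{lem:cool}
Let $\eps\in(0,1/2]$. If $\eta\le c\eps/(\sqrt d\log(20N/\eps))$, then $\TV(\BoN(\pi),\BoN(\gamma))\le\eps$.
\end{lemma}

For a Borel set $A$, put $v_A(y,Z)=\Pr_b(y+Zb\in A)$ and $\bar v_A(y)=\E_Zv_A(y,Z)$. One random slice of low dimension measures even a very rare set accurately.

\begin{lemma}\label{lem:slice}
If $\ell\ge1$, $n\ge C\ell^2$ and $\bar v_A(y)\ge e^{-\ell}$, then $\E_Z|v_A(y,Z)-\bar v_A(y)|\le\bar v_A(y)/16$.
\end{lemma}

\subsection{From slices to a rapidly mixing walk}
Let $K=\{f\le f(w)\}$ for a known point $w$, and let $\nu=\pi|_K$. From $x\in K$, the \emph{slice walk} stays put with probability $1/2$. Otherwise it does the following.
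\begin{enumerate}
\item Draw $(y,Z,b)$ from its conditional law given $y+Zb=x$. This needs no query.
\item Draw $b'$ uniformly from the convex set $\Gamma=\{b'\in B^n:y+Zb'\in K\}$, and move to $y+Zb'$.
\end{enumerate}
This is a two-block Gibbs sampler, so it is reversible for $\nu$. Given $s\ge1$ and $\delta\in(0,1/4)$, set
\begin{equation}\label{eq:par}
\ell=C\Big(s+\log\frac1{\eta\delta}\Big),\qquad n=\lceil C\ell^2\rceil .
\end{equation}
A \emph{block} consists of $\lceil C(\ell/\eta)\log(1/\delta)\rceil$ steps.

\begin{lemma}\label{lem:mix}
If $\pi(K)\ge e^{-s}$, then one block takes any $M$-warm start to within $2M\delta$ of $\nu$ in TV.
\end{lemma}

\begin{lemma}\label{lem:impl}
In the setting of Lemma \ref{lem:mix}, a block can be implemented with TV error $M\delta$ using $\mathrm{poly}(\ell)$ comparisons per step.
\end{lemma}

\textbf{Discussion on Lemma \ref{lem:mix}. }
A step has length about $\sqrt{\eta d}$, and the number of steps does not involve $d$. Drawing $b$ from the unit sphere would give the prior $\gamma$ exactly, but $\Gamma$ would no longer be convex. The cooling is what makes each step tractable.

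\section{RankSlice: Best-of-$N$ from few comparisons}\label{sec:algo}

Let $N\ge2$ and $\eps\in(0,1/2]$. Algorithm \ref{alg} uses \eqref{eq:par} with $s=\log(20N/\eps)$ and $\delta=(\eps/s)^C$. It also uses $I=\lceil3\log(1/\delta)\rceil$ and $R=\lceil C(s/\eps)^2\log(s/\eps)\rceil$.

\begin{algorithm}[h]
\caption{RankSlice}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $p\sim\mathrm{Beta}(2,N-1)$ and replace it by $\max\{p,\eps/(10N)\}$. Set $J=\lceil\log_2(1/p)\rceil$ and $K_0=\R^d$.
\FOR{$j=1$ to $J$}
\STATE Call \textsc{Sample}$(j-1)$ independently $R$ times and sort the results, best first.
\STATE Let $w_j$ be the result of rank $\lceil p^{1/J}R\rceil$, and set $K_j=\{f\le f(w_j)\}$.
\ENDFOR
\STATE Output \textsc{Sample}$(J)$.
\end{algorithmic}
\textsc{Sample}$(0)$ draws from $\pi$. For $j\ge1$, \textsc{Sample}$(j)$ starts from \textsc{Sample}$(j-1)$ and runs blocks in $K_{j-1}$ until the point lies in $K_j$. It then runs one block in $K_j$. If $K_j$ is not reached within $I$ blocks, it returns the current point.
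\end{algorithm}

\subsection{Theoretical guarantee of RankSlice}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp}, for every $d$ and every $\eta\in(0,1/2]$, Algorithm \ref{alg} makes at most
\[\frac1{\eta\eps^2}\,\polylog\Big(\frac N{\eta\eps}\Big)\]
comparisons, and its output is within $\eps$ of $\BoN(\pi_{\eta,n})$ in TV.
\end{theorem}

Combining this with Lemma \ref{lem:cool} gives our first main result.

\begin{corollary}\label{cor:sqrt}
Under Assumption \ref{asp}, one can sample within $\eps$ of $\BoN(\gamma)$ in TV using $\sqrt d\,\eps^{-3}\polylog(Nd/\eps)$ comparisons.
\end{corollary}

\textbf{Effect of $\eta$. }
A larger $\eta$ saves queries and gives a less typical latent.

\begin{corollary}\label{cor:find}
Let $p\le1/2$ and $C\sqrt{\log(1/p)/d}\le\eta\le1$. Under Assumption \ref{asp}, $\eta^{-1}\polylog(1/(p\eta))$ comparisons suffice to find, with probability $0.9$, a point $x\in\mathcal S_\eta$ with $U_f(x)\le p$.
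\end{corollary}

\section{The price of staying on the prior}\label{sec:lower}

The dependence on $\eta$ in Corollary \ref{cor:find} has to be polynomial.

\begin{theorem}\label{thm:lower}
Let $\eta$ be below an absolute constant, $d\ge16/\eta^2$, and $p=\exp(-\log^{16}(1/\eta))$. Consider any randomized adaptive algorithm that sees the exact value of $f$ at no more than $\eta^{-1/150}$ points and outputs $\hat x$. There is a strongly convex $f:\R^d\to\R$ for which
\[\Pr\big(\hat x\in\mathcal S_\eta\text{ and }U_f(\hat x)\le p\big)\le0.1 .\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $d$ be large and $N=\lceil\exp(\log^{17}d)\rceil$. Suppose that an algorithm samples within $1/2$ of $\BoN(\gamma)$ in TV for every $f$ satisfying Assumption \ref{asp}. Then it needs more than $d^{1/400}$ exact values, and hence more than $d^{1/400}/m$ calls to an $(m,k)$-ranking oracle.
\end{corollary}

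\textbf{Idea of the proof. }
We stack random convex constraints, called \emph{locks}, that vary on finer and finer scales. A closed lock hides all coarser ones. Opening a lock requires probing it at many separated points, and at each of these the finer locks must be opened again. Costs therefore multiply across the locks, while the logarithms of their Gaussian measures only add. An algorithm might try to escape by learning a gradient from many probes in one tiny ball. To prevent this, each affine piece of a lock is covered by convex noise at several scales.

\subsection{A convex lock}
Fix a large integer $\kappa$, a budget $T$ with $\kappa^4\le T\le e^{\sqrt\kappa}$, and a scale $\rho\in(0,1]$. Put
\[M_i=\kappa^{2^{i+2}},\quad \theta_i=\frac{\kappa^{18}}\rho\Big(\frac{M_i}{M_0}\Big)^{16},\quad A_i=\Big(\frac{M_0}{M_i}\Big)^6,\quad r_i=\frac1{\theta_iM_i^5}.\]
Let $D\ge0$ be minimal with $M_{D+1}\ge T$, so that $M_D\le T$. Fix $0<\zeta\le(\theta_DM_D)^{-2}$, and write $\sigma(a)=\|a\|^2-1$.

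Build a random tree whose root has depth $-1$. The children of each node of depth less than $D$ form an independent Poisson process of pairs $(\xi,g)\in\R\times\R^d$ with intensity $e^{-\xi}d\xi\,\gamma(dg)$. For a node $\alpha$ of depth $i\ge0$, define
\[X_\alpha(a)=\xi_\alpha+\theta_i\langle g_\alpha,a\rangle-\frac{\theta_i^2}2,\qquad Y_\alpha=X_\alpha+H_\alpha,\qquad H_\alpha=M_i^{-6}\max_{\beta\text{ child of }\alpha}Y_\beta,\]
with $H_\alpha=0$ at depth $D$. The \emph{lock} $F$ is the maximum of $Y_\alpha$ over the nodes of depth $0$. Equivalently, it is the maximum of the affine functions $\sum_iA_iX_{\alpha_i}$ over paths $(\alpha_0,\dots,\alpha_D)$, so it is convex.

\begin{lemma}\label{lem:poisson}
Almost surely $F$ is finite everywhere. Let $\sigma(a),\sigma(a')\le\zeta$ and $|\sigma(h)|\le\zeta$. The children of a given node of depth $i-1$ satisfy the following.
\begin{enumerate}
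\item[(i)] In the coordinates $u=X(h)$ and $\tilde g=g-\theta_ih$, their intensity is $\chi e^{-u}du\,\gamma(d\tilde g)$, where $\chi=e^{\theta_i^2\sigma(h)/2}\in[1/2,2]$. Also
\begin{equation}\label{eq:inc}
X(a)-X(h)=\theta_i\langle\tilde g,a-h\rangle-\tfrac12\theta_i^2\|a-h\|^2+\tfrac12\theta_i^2(\sigma(a)-\sigma(h)).
\end{equation}
The last term is at most $M_i^{-2}$, and it is at least $-M_i^{-2}$ if $|\sigma(a)|\le\zeta$.
\item[(ii)] The expected number with $Y(a)\ge u$ is at most $4e^{-u}$. Moreover $\E e^{tH(a)}\le2$ for $0\le t\le M_i^2$.
\item[(iii)] The expected number with $\max(X,Y)\ge u$ at both $a$ and $a'$ is at most $6\exp(-u-\theta_i^2\|a-a'\|^2/8)$.
\end{enumerate}
\end{lemma}

Let $u_0=-7\log\kappa$. A \emph{hot probe}, allowed when $|\sigma(a)|\le\zeta$, returns $\max\{F(a),u_0\}$. It \emph{opens} the lock if $F(a)\le u_0+3$. A \emph{cold probe}, allowed when $\sigma(a)\le\zeta$, returns $\max\{F(a),\kappa^{25}\}$.

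A set is \emph{$r$-separated} if its pairwise distances exceed $r$. A hot probe is \emph{crowded} if the hot probes within distance $\rho/4$ of it contain either
\begin{itemize}
\item a $(\rho/\kappa^2)$-separated set of size greater than $\kappa$, or
\item an $r_i$-separated set of size greater than $M_i/2$, for some $i\le D$.
\end{itemize}

\begin{lemma}\label{lem:lock}
For every adaptive procedure that makes at most $T$ probes, with probability at least $1-e^{-\kappa}$, every hot probe that opens the lock is crowded.
\end{lemma}

\section{Conclusion}\label{sec:end}
For convex preferences, adaptive ranking reproduces best-of-$N$ at a cost polylogarithmic in $N$. The optimal exponent of $d$ in such a bound lies between $1/400$ and $1/2$, and we have not determined it. The polylogarithmic factors are large, so RankSlice as stated is not a practical interface for human judges. Noisy rankings and preferences with several modes remain open.

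\appendix
\section{Missing proofs: the upper bound}

We use four known facts.
\begin{enumerate}
\item[(K1)] \cite{nelson} If $z,z'$ are standard Gaussian vectors with correlation $\varrho$ and $\phi\ge0$, then $\E\phi(z)\phi(z')\le\|\phi\|_{1+|\varrho|}^2$.
\item[(K2)] \cite{bl,cv} Let $w$ be a finite measure whose density is $e^{-\|y\|^2/2}$ times a log-concave function. If $S,S',S_0$ partition $\R^d$ and $\mathrm{dist}(S,S')\ge t$ with $t\le1$, then $w(S_0)\ge ct\min\{w(S),w(S')\}$.
\item[(K3)] \cite{ls} Let a lazy reversible chain have stationary law $\nu$. Suppose that the stationary flow out of every $A$ with $\delta\le\nu(A)\le1/2$ is at least $\Phi\nu(A)$. Then $t$ steps from an $M$-warm start give TV error at most $M\delta+M(1-\Phi^2/2)^t$.
\item[(K4)] \cite{gls,lv} Let a convex set $\Gamma\subseteq B^n$ contain a given ball of radius $r$. Then $\mathrm{poly}(n,\log(1/r),\log(1/\delta))$ membership queries suffice to sample within $\delta$ of the uniform law on $\Gamma$. Answers on the boundary may be arbitrary.
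\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:cool}]
Let $s=\log(20N/\eps)$. Under both $\gamma$ and $\pi$, the event $|\,\|x\|^2-d|\le Cs\sqrt d$ has probability at least $1-e^{-s}$. On this event, for $\tau\in[1-\eta,1]$, the log-density of $\mathcal N(0,\tau I_d)$ relative to $\gamma$ satisfies
\[\Big|\frac d2\log\tau+\frac{\|x\|^2}2\Big(\frac1\tau-1\Big)\Big|\le C(\eta s\sqrt d+d\eta^2)\le\frac\eps4 .\]
Couple the two lists of $N$ draws entry by entry, each pair maximally. The winner of either list differs from its partner with probability at most $\eps/4+Ne^{-s}\le\eps/2$. If neither differs, then both winners occur in both lists, so they coincide.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Put $\phi(z)=\Pr_b(y+\sqrt\eta\|b\|z\in A)\in[0,1]$, so that $\E\phi=\bar v_A$. Then $v_A$ is the average of $\phi(Zu/\sqrt\eta)$ over unit vectors $u\in\R^n$. Let $\varrho$ be the inner product of two independent uniform unit vectors. By (K1),
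\[\E_Zv_A^2\le\E\,\bar v_A^{\,2/(1+|\varrho|)}\le\bar v_A^2\,\E e^{2\ell|\varrho|}.\]
The variable $\varrho$ is subgaussian with variance proxy $1/n$. Hence $\E e^{2\ell|\varrho|}\le1+C\ell/\sqrt n\le1+16^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Let $A\subset K$ with $\delta\le\nu(A)\le1/2$, and let $A'=K\setminus A$. Put $\iota=e^{s-\ell}$ and $t=c\sqrt{\eta/\ell}$. By \eqref{eq:par}, $\iota$ is at most an arbitrarily small constant times $t\delta$. By (K3), it suffices to show that the flow
\[Q=\frac1{2\pi(K)}\E\frac{v_Av_{A'}}{v_A+v_{A'}}\]
is at least $ct\nu(A)$. Define
\[\mu(E)=\frac{\E_y[1_E\bar v_K]}{\pi(K)},\qquad \Lambda=\frac{\E_y\min\{\bar v_A,\bar v_{A'}\}}{\pi(K)}.\]
If $\bar v_A,\bar v_{A'}\ge e^{-\ell}$, then by Lemma \ref{lem:slice}, with probability at least $3/4$ both $v_A$ and $v_{A'}$ are at least half their means. Hence $Q\ge(\Lambda-\iota)/16$, and it remains to bound $\Lambda$ from below.

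Let $S=\{y:\bar v_A\ge\max(2\bar v_{A'},e^{-\ell})\}$. Define $S'$ with $A$ and $A'$ exchanged, and let $S_0$ be the rest of $\R^d$. On $S_0$, either $\min\{\bar v_A,\bar v_{A'}\}\ge\bar v_K/3$ or $\bar v_K\le2e^{-\ell}$. Therefore
\begin{equation}\label{eq:s0}
\mu(S_0)\le3\Lambda+2\iota .
\end{equation}
Also $\nu(A)\le\mu(S)+\mu(S_0)+\Lambda$, and likewise for $A'$ and $S'$. If $\Lambda+\iota>\nu(A)/8$, we are done. Otherwise these inequalities give $\mu(S),\mu(S')\ge\nu(A)/2$.

We claim that $\mathrm{dist}(S,S')\ge t$. Let $\|y-y'\|\le t$ and $u=(y'-y)/(\sqrt\eta\|b\|)$. For $z\sim\gamma$ and any Borel set $E$,
\[\bar v_E(y')=\E\big[1_E(y+\sqrt\eta\|b\|z)\,e^{\langle u,z\rangle-\|u\|^2/2}\big].\]
The exponential is at least $0.9$ unless $\|b\|<1/2$ or $\langle u,z\rangle<-2\sqrt\ell\|u\|$. These events have total probability at most $2^{-n}+e^{-2\ell}\le0.1e^{-\ell}$. So $\bar v_E(y)\ge e^{-\ell}$ implies $\bar v_E(y')\ge0.8\bar v_E(y)$. If $y\in S$ and $y'\in S'$, we get
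\[\bar v_A(y')\ge0.8\bar v_A(y)\ge1.6\bar v_{A'}(y)\ge1.28\bar v_{A'}(y'),\]
which contradicts $y'\in S'$.

For fixed $Z$, the function $v_K(\cdot,Z)$ is log-concave, being a marginal of the indicator of a convex set. So (K2) applies to $w_Z(E)=\E_y[1_Ev_K]/\pi(K)$, whose mean over $Z$ is $\mu(E)$. On $S\cup S'$ we have $\bar v_K\ge e^{-\ell}$. Lemma \ref{lem:slice} thus gives $\E_Z|w_Z(S)-\mu(S)|\le\mu(S)/16$, and likewise for $S'$. With probability at least $3/4$, both $w_Z(S)$ and $w_Z(S')$ are then at least $\nu(A)/4$. Averaging (K2) over $Z$ gives $\mu(S_0)\ge ct\nu(A)$, and \eqref{eq:s0} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impl}]
A comparison with $w$ tests membership in $\Gamma$. Almost surely, the slices of $\{f<f(w)\}$ and $K$ are convex sets that differ by a null set. Hence ties occur only on the boundary of $\Gamma$.

Suppose first that $x\sim\nu$. Then $v_K(y,Z)\ge e^{-\ell}$ except with probability $e^{s-\ell}$, and given $(y,Z)$ the point $b$ is uniform in $\Gamma$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $\Gamma$ is at most that of $B^n$. So $\Gamma$ contains a ball of radius $e^{-\ell}/n$.

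Shrink $\Gamma$ toward the center of this ball by the factor $1-e^{-\ell}/n$. This loses at most a fraction $e^{-\ell}$ of the volume. Each remaining point is the center of a ball of radius $e^{-2\ell}/n^2$ inside $\Gamma$. Apply (K4), with accuracy $e^{-\ell}$, to the ball of this radius around $b$, and halt it at its query bound. One step then has error at most $3e^{s-\ell}$.

From an $M$-warm start every state of the exact walk is $M$-warm. The error per step is thus at most $3Me^{s-\ell}$, and by \eqref{eq:par} the sum over a block is at most $M\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that $\pi(K_j)\ge\max\{e^{-s},\pi(K_{j-1})/3\}$, and that \textsc{Sample}$(j)$ starts from an exact draw from $\nu=\pi|_{K_{j-1}}$. Let $q_i$ be the probability that the exact walk has not stopped in $K_j$ after $i$ blocks. Conditioned on this event the state is $(1/q_i)$-warm. Lemma \ref{lem:mix} gives $q_{i+1}\le\frac23q_i+2\delta$, so $q_I\le7\delta$.

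The stopped point has a sub-probability law bounded by $(I+1)\,\pi|_{K_j}$. By Lemmas \ref{lem:mix} and \ref{lem:impl}, the result is within $O(I\delta)$ of $\pi|_{K_j}$. There are $O(RJ^2)$ such transitions in all, and $J=O(s)$. By the choice of $\delta$, we may treat all samples as exact at a total cost of $\eps/4$, as long as the supposition holds.

Let $U(x)=\pi\{f\le f(x)\}$. Under $\pi|_{K_{j-1}}$, the ratio $U(x)/\pi(K_{j-1})$ is uniform on $[0,1]$. Note that $p^{1/J}\ge1/2$. By Hoeffding's inequality, except with probability $\eps/4$,
\[\pi(K_j)/\pi(K_{j-1})\in p^{1/J}\,[1-c\eps/J,\;1+c\eps/J]\quad\text{for all }j.\]
This justifies the supposition inductively. It also shows that $\pi|_{K_J}$ is within $\eps/4$ of $\pi|_{\{U\le p\}}$, because the two sets are nested.

Among $N$ draws from $\pi$, the second smallest value of $U$ has law $\mathrm{Beta}(2,N-1)$. Given that it equals $p$, the winner has law $\pi|_{\{U\le p\}}$. Line 1 alters $p$ with probability at most $\eps/10$. The total error is therefore below $\eps$. The algorithm runs $O(RJ^2I)$ blocks, which gives the query bound.
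\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:find}]
The set $K=\{U_f\le p\}$ is convex and $\gamma(K)=p$. For $\tau\in[1/2,1]$, the law $\mathcal N(0,\tau I_d)$ is that of a convex combination of two independent draws from $\gamma$. Hence $\pi(K)\ge p^2$. Apply Theorem \ref{thm:upper} with $\eta/2$, $N=\lceil10/p^2\rceil$ and $\eps=0.01$. The winner lies in $K$ with probability at least $1-e^{-10}$, and outside $\mathcal S_\eta$ with probability at most $2Ne^{-cd\eta^2}\le0.01$.
\end{proof}

\section{Missing proofs: the lower bound}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Part (i) follows by completing the square and using $\theta_i^2\zeta\le M_i^{-2}$. The formula for the intensity holds at every point $h$.

For (ii), use downward induction on $i$. The tail bound at depth $i+1$ gives $\E e^{t\max_\beta Y_\beta(a)}\le1+4t/(1-t)\le2$ for $0\le t\le M_i^{-4}$. This is the moment bound at depth $i$. By (i), the expected number with $Y(a)\ge u$ is then at most $2e^{-u}\E e^{H(a)}\le4e^{-u}$. With constants depending on $a$, the same induction shows that $F(a)$ is almost surely finite for every $a$. Convexity extends this to all points at once.

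For (iii), such a child satisfies $X(\bar a)+\frac12(H(a)_++H(a')_+)\ge u$, where $\bar a=(a+a')/2$. Apply the intensity formula at $\bar a$, using $\sigma(\bar a)\le\zeta-\|a-a'\|^2/4$, Cauchy--Schwarz and $\E e^{H_+}\le3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lock}]
Condition on the randomness of the procedure. Call an event \emph{negligible} if it has probability at most $e^{-c\kappa^2}$. Since $T\le e^{\sqrt\kappa}$, a union of $T^{O(\kappa)}$ such events is negligible.

\textbf{Step 1: localization.}
Let $r=\rho/\kappa^2$. A hot probe is an \emph{anchor} if it is farther than $r$ from all earlier anchors. Attach each hot probe to the first anchor within distance $r$ of it.

Fix a set $S$ of at most $\kappa$ times. Call a hot probe \emph{near} if the time of its anchor is in $S$, and \emph{far} otherwise. For $0\le i\le D$, a near probe is an \emph{$i$-center} if it is farther than $r_i$ from all earlier $i$-centers. Stop the procedure just before it brings a near and a far probe within distance $r$, or creates more than $M_i/2$ $i$-centers for some $i$.

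Suppose that a probe $a$ opens the lock and is not crowded. Among the anchors present at that time, link those within distance $3r$. The component of the anchor of $a$ has at most $\kappa$ members, since otherwise $\kappa+1$ anchors lie within $4\kappa r\le\rho/4$ of $a$. Take $S$ to be their times. Then all near probes so far lie within $\rho/4$ of $a$, and at distance more than $r$ from all far probes. So $a$ is a near probe of the stopped procedure.

There are at most $(T+1)^\kappa$ choices of $S$. It thus suffices to show, for fixed $S$, that an opening near probe is negligible.

\textbf{Step 2: a simulation.}
Let $V_i$ be the current span of all $l$-centers with $l\le i$, and let $V_{D+1}$ be the span of all near probes. These spaces are nested, and $\dim V_i\le M_i$. For a node $\alpha$ with path $\alpha_0,\dots,\alpha_i=\alpha$, put $G_\alpha=\sum_{l\le i}A_l\theta_lg_{\alpha_l}$.

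The simulation marks some nodes as \emph{named} and some nodes of depth $0$ as \emph{disclosed}. A \emph{parent} is the root or a named node of depth less than $D$. Its \emph{pool} consists of its unmarked children, each with its subtree. Probes are handled as follows.
\begin{itemize}
\item \emph{Near probe $a$.} Update the centers. For $i=0,\dots,D$, take each pair $(\omega,h)$ of a parent of depth $i-1$ and an $i$-center that has not been handled before. Name the $\kappa^2$ members of the pool of $\omega$ with the largest $X(h)$. Call $h$ their \emph{home}, and let $\tau_{\omega,h}$ be the smallest of their values $X(h)$. For every named $\alpha$ of depth $i$, reveal $\xi_\alpha$ and $P_{V_{i+1}}G_\alpha$. Answer using only the disclosed nodes and the fully named paths. Their values are known because $a\in V_{D+1}$.
\item \emph{Far probe $a$.} Consider the region $\{Y(a)\ge u_0\}$, minus the corresponding regions of earlier far probes. Disclose the members of the root's pool in this region, revealing their whole subtrees. Refill that part of the pool with an independent Poisson sample of the same intensity, whose members we call \emph{ghosts}. Answer using only the disclosed nodes.
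\item \emph{Cold probe.} Answer using only the disclosed nodes.
\end{itemize}
The number of named nodes of depth at most $i$ is at most $\sum_{l\le i}\prod_{l'\le l}(\kappa^2M_{l'}/2)\le M_i^3$.

Given everything revealed, two properties hold by induction. First, the pools are independent Poisson processes. The pool of $\omega$ has the original intensity restricted to $\{X(h)<\tau_{\omega,h}\text{ for all handled }h\}$. The ghosts ensure this at the root. Second, independently of the pools, the vectors $g_\alpha$ of the named nodes are standard Gaussians conditioned on the revealed linear equations. Indeed, the selection of a node of depth $i$ depends only on $\xi_\alpha$ and $P_{V_i}g_\alpha$, and both are determined by the revealed data.

We show that, outside a negligible event, all simulated answers are correct and no near probe opens the lock. The simulated and true runs then agree.

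\textbf{Step 3: thresholds.}
When a pool is scanned in decreasing order of $X(h)$, the intensity masses between successive members are independent $\mathrm{Exp}(1)$ variables. Up to negligible events, each pair $(\omega,h)$ therefore scans mass at most $2\kappa^2$, of which at least $\kappa^2/2$ lies between its first and last named nodes.

The whole region scanned for $\omega$ thus has mass at most $\kappa^2M_i$, and it contains $\{X(h)\ge\tau_{\omega,h}\}$. By Lemma \ref{lem:poisson}(i), the first node $\alpha$ named for $(\omega,h)$ satisfies
\begin{equation}\label{eq:thr}
e^{-\tau_{\omega,h}}\le2\kappa^2M_i,\qquad \tau_{\omega,h}+\frac1{8M_i}\le X_\alpha(h)\le\kappa^2 .
\end{equation}
The last inequality fails only on a negligible event, by a first-moment bound. In particular $\tau_{\omega,h}\ge-\kappa$, and $\tau_{\omega,h}\ge u_0+5$ at the root.

\textbf{Step 4: gradients stay hidden.}
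For a named $\alpha$ of depth $i$ with home $h$, put $\tilde g_\alpha=g_\alpha-\theta_ih$. We claim that, up to negligible events, the following hold at every probe $a$ from the naming of $\alpha$ onward:
\begin{align}
\|P_{V_{l+1}}\tilde g_\alpha\|&\le2\kappa\sqrt{\dim V_{l+1}}\le2\kappa M_l\qquad(i\le l\le D),\label{eq:inv}\\
|\langle\tilde g_\alpha,a-h\rangle|&\le M_i^3\|a-h\|.\label{eq:lip}
\end{align}
At the time of naming, consider the pool members with $e^{-X(h)}\le2\kappa^2M_i$. Their expected number is at most $4\kappa^2M_i$, and under the unrestricted intensity $\tilde g$ is standard Gaussian. So it is negligible that any of them violates \eqref{eq:inv} or \eqref{eq:lip}.

Now suppose that \eqref{eq:inv} holds for all named nodes just before a probe. Let $\hat g_\alpha$ be the conditional mean of $g_\alpha$. The family $(\hat g_\alpha)$ is the orthogonal projection of $(g_\alpha)$ onto the row space of the revealed equations. These equations decouple across the spaces $W_l=V_{l+1}\cap V_l^\perp$, and each $\hat g_\alpha$ lies in $V_{D+1}$.

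On $W_l$, the equations amount to revealing $G_\beta$ for the nodes of depth $l$ and $g_\beta$ for all deeper nodes. Homes of nodes of depth at most $l$ lie in $V_l$, and a projection does not increase the norm. So \eqref{eq:inv} gives
\[\sum_{\mathrm{depth}(\beta)\le l}\|P_{W_l}\hat g_\beta\|^2\le M_l^3(2\kappa M_l)^2=4\kappa^2M_l^5 .\]
For $\alpha$ of depth $i<l$, membership in the row space gives
\[P_{W_l}\hat g_\alpha=\frac{A_i\theta_i}{A_l\theta_l}\sum_\beta P_{W_l}\hat g_\beta,\]
where the sum runs over the named descendants of $\alpha$ of depth $l$. The ratio is at most $M_l^{-5}$. By Cauchy--Schwarz, this vector has norm at most $M_l^{-5}M_l^{3/2}\cdot2\kappa M_l^{5/2}=2\kappa/M_l$. Summing over $l>i$,
\[\|P_{V_{i+1}^\perp}\hat g_\alpha\|\le1,\qquad \|\hat g_\alpha-\theta_ih\|\le2\kappa M_i+2\kappa M_i^{5/2}+1\le M_i^3/2 .\]
These two bounds depend only on revealed data, and the conditional covariance is at most the identity. Up to negligible events, \eqref{eq:lip} therefore holds at the next probe. Likewise, any new unit direction $u$ added to some $V_{l+1}$ with $l\ge i$ satisfies $|\langle\tilde g_\alpha,u\rangle|\le1+\kappa$, because $u\perp V_{i+1}$. This preserves \eqref{eq:inv} and proves the claim.

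\textbf{Step 5: near probes.}
Fix a near probe $a$, a parent $\omega$ of depth $i-1$, and an $i$-center $h$ within $r_i$ of $a$. Write $\tau=\tau_{\omega,h}$, and let $\alpha$ be the first node named for this pair. We show by downward induction on $i$ that $Y_\alpha(a)\ge\tau+1/(10M_i)$, while all members of the pool of $\omega$ stay below this level.

By \eqref{eq:inc}, \eqref{eq:thr} and \eqref{eq:lip}, $X_\alpha(a)\ge\tau+1/(8M_i)-3M_i^{-2}$. By induction, $H_\alpha(a)\ge-\kappa M_i^{-6}$. This proves the first assertion.

Under the unrestricted intensity, $\Delta=Y(a)-X(h)$ is independent of $X(h)$. By \eqref{eq:inc} and Lemma \ref{lem:poisson}(ii), $\E e^{M_i^2\Delta}\le C$. The expected number of pool members that reach the level is thus at most
\[C\int_{-\infty}^\tau e^{-u}\,e^{-M_i^2(\tau-u)-M_i/10}\,du\le Ce^{\kappa-M_i/10},\]
which is negligible. Hence the best fully named path beats every path through a pool. Its value is at least $u_0+5$, so the probe does not open the lock.

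\textbf{Step 6: ghosts, far probes and cold probes.}
By Lemma \ref{lem:poisson}(iii) and $\theta_0r=\kappa^{16}$, it is negligible that a member of the root's pool has both $X(h)\ge u_0$ at a new $0$-center and $Y(a)\ge u_0$ at an earlier far probe. So no ghost is named, and by Step 5 the answers to near probes are correct.

At any probe $a$, Lemma \ref{lem:poisson}(ii) shows that it is negligible for a member of any pool to have $Y(a)>\kappa^2$. For a named $\alpha$ of depth $i$ with home $h$, put $t=\theta_i\|a-h\|$. By \eqref{eq:inc}, \eqref{eq:thr} and \eqref{eq:lip},
\[X_\alpha(a)\le\kappa^2+1+M_i^3t-t^2/2\le M_i^6 .\]
Every undisclosed path therefore has value at most $\sum_iA_iM_i^6=(D+1)\kappa^{24}<\kappa^{25}$. So the answers to cold probes are correct.

At a far probe, $t\ge\theta_ir\ge M_i^4$, so $X_\alpha(a)\le-M_i^8/3$. Each named node of depth $0$ then has $Y(a)\le-M_0^8/3+\kappa^2<u_0$. All other real nodes with $Y(a)\ge u_0$ have been disclosed. So the answers to far probes are correct as well.
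\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Asymptotic notation refers to $\eta\to0$.

\textbf{The instance.}
Let $\kappa=\lceil\log^2(1/\eta)\rceil$ and $T=\lfloor\eta^{-1/150}\rfloor+1$, and count $\hat x$ as a final query. Let $L$ be minimal with $(\kappa/2)^L>T$, so that $\kappa^L=T^{1+o(1)}$. Set
\[\rho_j=\kappa^{-42j},\qquad \lambda_j=\kappa^{-26j}/\eta,\qquad \zeta=1/\lambda_{L+1}.\]
Take independent locks $F_1,\dots,F_L$ with scales $\rho_1,\dots,\rho_L$. The condition on $\zeta$ holds for each of them, since
\[\zeta(\theta_DM_D)^2\le\eta\,\kappa^{26(L+1)}\kappa^{36+84L}T^{34}=\eta\,T^{144+o(1)}\le1 .\]
Writing $a=x/\sqrt d$, define
\[\phi_j(a)=\big(F_j(a)-u_0-1+\lambda_j\sigma(a)\big)_+,\qquad f(x)=\max\Big\{\psi(\sigma(a)),\ \max_jW^j\phi_j(a)\Big\}+\frac{\|a\|^2}2 .\]
Here $W\ge2$ is a deterministic number. The function $\psi$ is deterministic, convex, nondecreasing and zero on $(-\infty,\eta/2]$. The locks are almost surely locally bounded. We can therefore choose $W$ and then $\psi$ so large that, with probability at least $0.98$,
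\[\max_j\phi_j\le W\ \text{ on }\{\sigma\le\eta\},\qquad \psi(\sigma)\ge\max_jW^j\phi_j\ \text{ on }\{\sigma\ge\eta\}.\]
Call this event $\mathcal G$. Almost every realization of $f$ is finite and strongly convex.

\textbf{Evaluating $f$ by probes.}
On $\mathcal G$, a query with $\sigma(a)>\eta$ needs no probe. Otherwise, compute $\phi_L(a),\phi_{L-1}(a),\dots$ in turn, and stop at the first value above $1$. This determines $f(x)$, because $\phi_j>1$ implies $W^j\phi_j\ge W^{j'}\phi_{j'}$ for all $j'<j$.

If $\lambda_{j+1}\sigma(a)<-1$, then $\lambda_j\sigma(a)<-\kappa^{26}$, and a cold probe determines $\phi_j(a)$. Otherwise $|\sigma(a)|\le\zeta$, and a hot probe determines it. In this second case, every lock $j'>j$ was also probed hot, with $\lambda_{j'}\sigma(a)\ge-1$ and $\phi_{j'}(a)\le1$. Thus \emph{a hot probe of lock $j$ occurs only at a point that opens all locks $j'>j$}.

\textbf{No query opens lock $1$.}
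Apply Lemma \ref{lem:lock} to each lock, treating the other locks as randomness of the procedure. With probability $1-o(1)$, all opening probes are crowded. Let $n_j$ be the largest size of a $\rho_j$-separated set of probes that open lock $j$, and put $n_j=T$ for $j>L$.

Each member of such a set has a witness of crowding within distance $\rho_j/4$. Witnesses of different members are more than $\rho_j/2$ apart, so witnesses of the same type together form a separated set. For lock $j$ we have $\rho_j/\kappa^2\ge\rho_{j+1}$ and $r_i\ge\rho_jM_i^{-21}=\rho_{j+2^{i+1}}$. Since the witnesses open all finer locks,
\[n_j\le\frac{n_{j+1}}\kappa+\sum_{i\ge0}\frac{2\,n_{j+2^{i+1}}}{M_i}.\]
We have $\frac12+\sum_{i\ge0}2(\kappa/2)^{2^{i+1}}/M_i\le1$. Downward induction gives $n_j\le T(\kappa/2)^{j-L-1}$, and so $n_1<1$.

A query $x\in\mathcal S_\eta$ with $f(x)\le1$ would open every lock. Hence
\begin{equation}\label{eq:fail}
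\Pr\big(\hat x\in\mathcal S_\eta,\ f(\hat x)\le1\big)\le0.02+o(1).
\end{equation}

\textbf{The set $\{f\le1\}$ is not too rare.}
It contains the set $E=\{x\in\mathcal S_{\eta/2}:F_j(a)\le u_0\text{ for all }j\}$. Chebyshev's inequality and $d\ge16/\eta^2$ give $\gamma(\mathcal S_{\eta/2})\ge1/2$. By Lemma \ref{lem:poisson}(ii) and the Poisson void probability, $\E\gamma(E)\ge\frac12e^{-4L\kappa^7}$. For $\|a-a'\|\ge1$, Lemma \ref{lem:poisson}(iii) gives
\[\Pr(x,x'\in E)\le\Pr(x\in E)\Pr(x'\in E)\exp\big(6L\kappa^7e^{-\kappa^{36}/8}\big).\]
The remaining pairs have $\gamma\otimes\gamma$-measure at most $e^{-cd}=o((\E\gamma(E))^2)$. Hence $\E\gamma(E)^2\le(1+o(1))(\E\gamma(E))^2$. Since $L\le\log(1/\eta)$, with probability $1-o(1)$ we get
\[\gamma\{f\le1\}\ge\tfrac14e^{-4L\kappa^7}>p .\]
In that case $U_f(\hat x)\le p$ forces $f(\hat x)\le1$. By \eqref{eq:fail}, the success probability averaged over $f$ is below $0.1$. Some realization of $f$ therefore proves the theorem.
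\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Take $\eta=d^{-3/8}$ in Theorem \ref{thm:lower}, so that $\eta^{-1/150}=d^{1/400}$. Strongly convex functions satisfy Assumption \ref{asp}. A draw from $\BoN(\gamma)$ lies in $\mathcal S_\eta$ and has quantile at most $p$, except with probability $2Ne^{-cd^{1/4}}+e^{-Np}=o(1)$. A sampler with TV error $1/2$ would thus succeed with probability at least $1/2-o(1)>0.1$.
\end{proof}

\end{document}
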